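\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\mainmatter
\title{A Short Proof of the Convergence of Stochastic Gradient Descent with Non-Increasing Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{SGD with Non-Increasing Updates}
\institute{}
\maketitle

\begin{abstract}
Han, Tsang and Chen state an $\mathcal{O}(1/T)$ rate for Stochastic Gradient Descent (SGD) with a constant learning rate. They assume a locally strongly convex objective, locally smooth components, and updates that do not increase the objective. However, the standard arguments for such a rate need more, namely control of the gradient noise at the minimizer. In this paper, we obtain the rate, with its original constant, by minimizing one auxiliary function and telescoping. The proof is self-contained and allows nonconvex components. The printed statement needs interpretation: we bound the expected objective under independent sampling, and we require every update from the local ball to stay in it and be non-increasing. Four examples show that the statement is false without the expectation and under the natural weaker readings of this requirement.
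\end{abstract}

\section{Introduction}
Bounded losses limit the influence of mislabeled data on Stochastic Gradient Descent (SGD), at the price of convexity. To analyze such losses, Han, Tsang and Chen~\cite{han} work in a ball around a local minimizer $\w^*$ of $G=\frac1n\sum_i g_i$. In this ball, $G$ is strongly convex and each $g_i$ has a quadratic upper bound with parameter $\beta$. Their main result \cite[Theorem~1]{han} states that if the learning rate $\eta$ makes $G(\w^{(t)})$ non-increasing, then
\begin{equation}\label{printed}
G(\w^{(T)})-G(\w^*)\le\frac{\E\big[\norm{\w^{(0)}-\w^*}^2\big]}{(2\eta-12\eta^2\beta)\,T}.
\end{equation}

However, the usual analysis does not give this bound. It leaves a noise term proportional to $\frac1n\sum_i\norm{\nabla g_i(\w^*)}^2$. It also uses convexity of each $g_i$, which is not assumed, and a trial gradient step with rate $1/\beta$, which may leave the ball.

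Can these three obstacles be avoided together? Our idea is to look at the point of the ball that minimizes
\[
g_i+G-\frac{1}{6\beta}\norm{\nabla g_i}^2 .
\]
An update on $g_i$ strictly lowers this function unless $\nabla g_i$ vanishes, and this forces the minimizer to be $\w^*$. Comparing any other point with $\w^*$ then gives exactly the gradient bound that the rate requires. This paper makes three contributions.
\begin{enumerate}
\item We prove \eqref{printed} in expectation, for the last iterate, with the same constant and for every $\eta$ that makes the denominator positive. The whole proof consists of Lemma~\ref{lem} and the few lines under Theorem~\ref{thm}.
\item We deduce that \eqref{printed} itself holds almost surely for all large $T$. The same argument also lowers the constant $12$ to $3$.
\item We justify our reading of the statement by counterexamples. In particular, \eqref{printed} can fail with positive probability, and monotonicity from a single initial point does not even imply convergence to $\w^*$.
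\end{enumerate}

\section{Related Works}
First, the theorem and its hypotheses are due to Han et al.~\cite{han}. Their arXiv text states it without proof. We did not have the proceedings version at hand. As we recall it, its proof sketch uses the distance recursion that we also use, and bounds the gradients in the manner of Johnson and Zhang~\cite{jz}. That method subtracts from each $g_i$ its tangent at $\w^*$, shows by convexity that the result is nonnegative, applies a trial step, and splits the stochastic gradient at $\w^*$. The noise term then still has to be removed. Lemma~\ref{lem} replaces all of these steps. We know of no earlier complete proof from the present hypotheses.

Second, constant learning rates are well understood under growth conditions. Schmidt and Le Roux~\cite{sl} assume a strong growth condition, and Ma et al.~\cite{ma} assume interpolation, that is, a common minimizer of all components. The closest work is that of Vaswani et al.~\cite{vbs}. They pass from interpolation and global smoothness to a weak growth condition, which has the form of \eqref{growth} below, and from there to linear and $\mathcal{O}(1/T)$ rates. The telescoping argument that follows such a condition is standard~\cite{gsl,gg}, and we claim no novelty for it. Cevher and V\~u~\cite{cv} derive a growth condition from a strict mean-square contraction of the iterates. Schliserman and Koren~\cite{sk} give near-optimal last-iterate rates for convex components under interpolation. In contrast, we derive the growth condition from monotonicity, without assuming interpolation or contraction.

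Finally, our auxiliary function is modeled on the classical self-bounding inequality $\norm{\nabla g}^2\le2\beta(g-\inf g)$ for globally smooth functions; see~\cite{sst,gg} for inequalities of this kind. What we add is the term $G$ and the minimization over the ball, which localize the inequality and identify the minimizer at the same time.

\section{Stochastic Gradient Descent with Non-Increasing Updates}
We first fix the setting. We then prove the gradient bound and deduce the convergence rate from it.

\subsection{Notations and Definitions}
Let $g_1,\dots,g_n:\mathbb{R}^d\to\mathbb{R}$ be continuously differentiable, and let $\w^*$ be a local minimizer of $G=\frac1n\sum_i g_i$. Let $B$ be the closed Euclidean ball of radius $\gamma>0$ around $\w^*$. From a fixed or random point $\w^{(0)}\in B$, SGD computes
\[
\w^{(t+1)}=\w^{(t)}-\eta\nabla g_{i_t}(\w^{(t)}),
\]
where the indices $i_t$ are uniform on $\{1,\dots,n\}$ and independent of each other and of $\w^{(0)}$. We write $\kappa=2\eta-12\eta^2\beta$. The first two definitions are those of~\cite{han}.

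\begin{definition}
$G$ has Augmented Restricted Strong Convexity (ARSC) with parameter $\alpha>0$ if, for all $\w,\vv\in B$,
\[
G(\w)\ge G(\vv)+\langle\nabla G(\vv),\w-\vv\rangle+\tfrac{\alpha}{2}\norm{\w-\vv}^2 .
\]
\end{definition}
Since $\nabla G(\w^*)=0$, ARSC makes $\w^*$ the unique minimizer of $G$ on $B$.

\begin{definition}
The $g_i$ have Augmented Restricted Smoothness (ARSM) with parameter $\beta>0$ if, for all $i$ and all $\w,\vv\in B$,
\[
g_i(\w)\le g_i(\vv)+\langle\nabla g_i(\vv),\w-\vv\rangle+\tfrac{\beta}{2}\norm{\w-\vv}^2 .
\]
\end{definition}

\begin{definition}\label{mono}
The learning rate $\eta$ gives non-increasing updates on $B$ if, for all $i$ and all $\w\in B$, the point $\w^+=\w-\eta\nabla g_i(\w)$ lies in $B$ and satisfies $G(\w^+)\le G(\w)$.
\end{definition}

\begin{remark}
The assumption on $\eta$ is given in words in~\cite{han}, without quantifiers. Definition~\ref{mono} says that, wherever SGD starts in the ball, it stays there and $G(\w^{(t)})$ does not increase. By continuity, it is equivalent to require this almost surely for one random initialization whose support is $B$. Section~\ref{examples} rules out the natural weaker readings. The restriction $0<\eta<1/(6\beta)$ below only says that $\kappa>0$.
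\end{remark}

\subsection{A Bound on the Stochastic Gradients}
\begin{lemma}\label{lem}
Assume ARSC and ARSM, and let $0<\eta<1/(6\beta)$ give non-increasing updates on $B$. Then, for all $i$ and all $\w\in B$,
\[
\norm{\nabla g_i(\w)}^2\le6\beta\big(g_i(\w)-g_i(\w^*)+G(\w)-G(\w^*)\big).
\]
\end{lemma}

\begin{proof}
Put $f=g_i+G$, and let $\vv$ minimize the continuous function $H=f-\frac1{6\beta}\norm{\nabla g_i}^2$ on the compact set $B$. Write $\p=\nabla g_i(\vv)$, $\vv^+=\vv-\eta\p\in B$ and $\q=\nabla g_i(\vv^+)$. ARSM, applied in both directions, gives
\begin{align}
g_i(\vv^+)-g_i(\vv)&\le-\eta\norm{\p}^2+\tfrac12\beta\eta^2\norm{\p}^2,\label{down}\\
g_i(\vv)-g_i(\vv^+)&\le\eta\langle\q,\p\rangle+\tfrac12\beta\eta^2\norm{\p}^2.\notag
\end{align}
Their sum gives $\langle\p-\q,\p\rangle\le\eta\beta\norm{\p}^2$, so
\[
\norm{\p}^2-\norm{\q}^2=2\langle\p-\q,\p\rangle-\norm{\p-\q}^2\le2\eta\beta\norm{\p}^2.
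\]
Together with \eqref{down} and $G(\vv^+)\le G(\vv)$, this yields
\begin{equation}\label{drop}
0\le H(\vv^+)-H(\vv)\le-\eta\Big(1-\frac{\eta\beta}{2}-\frac13\Big)\norm{\p}^2 .
\end{equation}
Hence $\p=0$, and therefore
\begin{equation}\label{chain}
f(\vv)=H(\vv)\le H(\w)\le f(\w)\qquad\text{for all }\w\in B.
\end{equation}
Thus $\vv$ also minimizes $f$ on the convex set $B$. As $\nabla f(\vv)=\nabla G(\vv)$, we get $\langle\nabla G(\vv),\w^*-\vv\rangle\ge0$. ARSC then gives $G(\w^*)\ge G(\vv)$, so $\vv=\w^*$. Now \eqref{chain} gives $f(\w^*)\le H(\w)$, which is the claim.\qed
\end{proof}

\subsection{Convergence Analysis}
\begin{theorem}\label{thm}
Assume ARSC and ARSM, and let $0<\eta<1/(6\beta)$ give non-increasing updates on $B$. Then, for every initialization in $B$ and every $T\ge1$,
\[
\E\big[G(\w^{(T)})\big]-G(\w^*)\le\frac{\E\big[\norm{\w^{(0)}-\w^*}^2\big]}{(2\eta-12\eta^2\beta)\,T}.
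\]
\end{theorem}

\begin{proof}
Averaging Lemma~\ref{lem} over $i$ gives, for $\w\in B$,
\begin{equation}\label{growth}
\frac1n\sum_{i=1}^n\norm{\nabla g_i(\w)}^2\le12\beta\big(G(\w)-G(\w^*)\big).
\end{equation}
Let $D_t=\E\norm{\w^{(t)}-\w^*}^2$ and $\Delta_t=\E[G(\w^{(t)})]-G(\w^*)$. We expand the square, average over $i_t$, and apply ARSC and \eqref{growth}:
\begin{align}
D_{t+1}&=D_t-2\eta\,\E\langle\nabla G(\w^{(t)}),\w^{(t)}-\w^*\rangle+\eta^2\,\E\norm{\nabla g_{i_t}(\w^{(t)})}^2\notag\\
&\le(1-\alpha\eta)D_t-\kappa\Delta_t.\label{rec}
\end{align}
Since $\Delta_t$ is non-increasing, $\kappa T\Delta_T\le\sum_{t=0}^{T-1}(D_t-D_{t+1})\le D_0$.\qed
\end{proof}

This completes the proof of the main result. The same recursion also controls individual runs.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm}, inequality \eqref{printed} fails with probability at most $T(1-\alpha\eta)^T$. Almost surely, it holds for all large $T$.
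\end{corollary}

\begin{proof}
ARSC and the average of ARSM give $\alpha\le\beta$, so $0<\alpha\eta<1$. By \eqref{rec}, $\kappa\Delta_T\le D_T\le(1-\alpha\eta)^TD_0$. This settles the case $D_0=0$. Otherwise, apply Markov's inequality and then the Borel--Cantelli lemma.\qed
\end{proof}

\begin{remark}
The proof has two immediate extensions. 1) Take $f=g_i+\varepsilon G$ with $\varepsilon>0$, and $H=f-\frac1{3\beta}\norm{\nabla g_i}^2$. The bracket in \eqref{drop} becomes $\frac13-\frac{\eta\beta}2$, and the rest of the argument is the same. Letting $\varepsilon\to0$ gives \eqref{growth} and Theorem~\ref{thm} with $3$ in place of $12$, for $0<\eta<2/(3\beta)$. 2) We used only that $B$ is compact, convex and contains $\w^*$. If ARSC, ARSM and $G(\w^+)\le G(\w)$ hold on all of $\mathbb{R}^d$, the lemma applies to every nonempty sublevel set of $G$, and no confinement has to be assumed.
\end{remark}

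\begin{remark}
At $\w=\w^*$, the lemma gives $\nabla g_i(\w^*)=0$ for all $i$. This is a strong property, which one should not expect for data with noisy labels. It is not an artifact of Definition~\ref{mono}, because the conclusion of the theorem already forces it. Indeed, if the iterates stay in $B$ and the bound holds for all $T$, then $\w^{(T)}\to\w^*$ in mean square by ARSC. The steps $\eta\nabla g_{i_T}(\w^{(T)})$ then tend to zero in mean square. Each index is drawn with probability $1/n$, so every $\nabla g_i(\w^*)$ vanishes.
\end{remark}

\section{Counterexamples}\label{examples}
The examples in this section justify the formulation of Theorem~\ref{thm} and are not needed for its proof. All of them satisfy ARSC and ARSM, with $\w^*=0$ and $0<\eta<1/(6\beta)$.

\subsection{The Role of the Expectation}
Take $B=[-1,1]$, $g_1=0$, $g_2=w^2/2$, $\beta=1$, $\eta=1/10$ and $w^{(0)}=1$. Definition~\ref{mono} holds. With probability $2^{-T}$, the first $T$ indices all equal $1$, and then $G(w^{(T)})=1/4$. For large $T$, this violates \eqref{printed}.

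\subsection{The Role of the Ball}
Monotonicity of all runs from $B$ is not enough if they may leave $B$. Take $B=[-1,1]$, $\beta=1$, $\eta=1/10$ and two smooth components with
\[
g_\pm(w)=\frac{w^2}{2}\pm30w\quad(|w|\le1),\qquad
g_\pm(w)=\frac{1-\cos2\pi w}{4\pi^2}\quad(|w|\ge2).
\]
The first update sends $w\in B$ to $0.9w\mp3$, where $G\le(0.9w)^2/2\le G(w)$. Later updates fix the integers and half-integers, and move every other point toward the nearest integer without passing it. So $G$ never increases. Yet $w^{(0)}=5/9$ is sent to a half-integer, and $G(w^{(T)})=1/(2\pi^2)$ for all $T\ge1$.

\subsection{Monotonicity in Expectation}
It is not enough that the updates from every point stay in $B$ and are non-increasing on average. We truncate the familiar example of multiplicative noise at its mean-square stability threshold (see, e.g., \cite[Section~9.5]{wu}). On $B=[-1,1]$, let $\varphi'(w)=\operatorname{sign}(w)\min\{|w|,1-|w|\}$ and
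\[
g_\pm=\frac{\delta}{2}w^2\pm\varphi,\qquad\delta=\frac1{20},\qquad\beta=1+\delta,\qquad\eta=\frac{2\delta}{1+\delta^2}.
\]
The update $w^+=(1-\eta\delta)w\mp\eta\varphi'(w)$ satisfies $|w^+|\le\min\{2|w|,1\}$. Since $(1-\eta\delta)^2+\eta^2=1$, we have
\[
\E\big[(w^+)^2\big]=(1-\eta\delta)^2w^2+\eta^2\varphi'(w)^2\le w^2,
\]
with equality for $|w|\le1/2$. From $w^{(0)}=2^{-T}$ we therefore get $\E[G(w^{(T)})]=\delta(w^{(0)})^2/2$. This violates the bound of Theorem~\ref{thm} when $T>2/(\delta\kappa)$.

\subsection{Monotonicity from One Initial Point}
Nor is it enough that all runs from one initial point stay in $B$ and are non-increasing. Let $d=2$, $n=4$, $\gamma=2$ and $\eta=1$, and use polar coordinates $(s,\theta)$. Fix a smooth function $\chi(s)$ that is supported in $(1/2,3/2)$ and equals $1$ near $s=1$. For $0<\varepsilon\le1/2$, put $\theta_i=\theta+i\pi/2$ and
\begin{align*}
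h(\theta)&=\int_0^\theta2\varepsilon\cos u\,\sqrt{1-\varepsilon^2\cos^2u}\;du,\\
g_i&=\tfrac12\varepsilon^2s^2+\chi(s)\big[h(\theta_i)+\varepsilon^2(s-1)\cos2\theta_i\big].
\end{align*}
We have $h(\theta+\pi)=-h(\theta)$. Hence the $g_i$ are smooth functions on the plane, the four brackets sum to zero, and $G=\varepsilon^2s^2/2$. The Hessians of the $g_i$ are bounded by $C\varepsilon$, with $C$ independent of $\varepsilon$. So ARSM holds with $\beta<1/6$ for small $\varepsilon$.

On the unit circle, write $c=\varepsilon\cos\theta_i$. The radial and tangential components of $\nabla g_i$ are $2c^2$ and $2c\sqrt{1-c^2}$, so
\[
\norm{\w-\nabla g_i(\w)}^2=(1-2c^2)^2+4c^2(1-c^2)=1.
\]
A run that starts on the circle thus stays on it, in whatever order the components are picked. Its objective is constant, hence non-increasing, and $G(\w^{(T)})-G(\w^*)=\varepsilon^2/2$ for all $T$.

\section{Conclusions}
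We have proved the convergence bound of Han, Tsang and Chen, in the precise form of Theorem~\ref{thm}, with one minimization and one telescoping sum. Non-increasing updates on the ball already imply a weak growth condition, so neither convex components nor a separate noise estimate is needed. Our theorem concerns independent uniform sampling. The implementation in~\cite{han} reshuffles the data in each epoch, and we leave open whether the same bound holds for that scheme under Definition~\ref{mono}.

\end{document}
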